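# Efficient Estimation of Lifetime Models with Time-Dependent Covariates from Current Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A current duration study records how long each subject has been waiting for an event, and observes no events. With fixed covariates, the accelerated lifetime model can be fitted to such data as if they came from a cohort, with no loss of efficiency. We show that this naive analysis can be inconsistent when covariates change over time. Assuming stationary initiation and covariate histories recorded up to the interview, we develop the efficiency theory with the law of the covariate process unspecified. The efficient scores are determined by a backward stochastic Riccati equation. For the accelerated lifetime model, suppose that the covariates are bounded and càdlàg and that the baseline has a positive density, finite mean and finite Fisher information. We construct a root-$n$ efficient estimator of the regression parameter whenever that parameter is identifiable from complete follow-up. The same holds for the proportional hazards model, under positivity, tail and variation conditions on the baseline hazard, if the relative risk has bounded drift. Without the drift condition, the information in the proportional hazards model can vanish although the parameter is identified.

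**Keywords:** accelerated failure time model; backward recurrence time; proportional hazards model; stochastic Riccati equation; time-dependent covariates.

## 1 Introduction

Cross-sectional surveys often ask about a spell that is still in progress. Couples report how long they have been attempting pregnancy (Keiding et al., 2012), and respondents report how long they have lived at their address (Yamaguchi, 2003). The answer is the backward recurrence time, or current duration, $A$. Nobody is followed, so the event time $T$ is never seen. Inference rests on the assumption that spells begin according to a homogeneous Poisson process, under which the density of $A$ is proportional to the survival function of $T$.

Many exposures change during a spell. A couple may stop smoking or begin fertility treatment. Let $Z=(Z_t)_{t\ge0}$ be a $p$-dimensional covariate process with law $H$. Given its path, let $T$ have a hazard $\lambda_t$ that depends on the path up to time $t$, and put $S_t=\exp(-\int_0^t\lambda_s\,ds)$. For an internal covariate, $H$ describes its dynamics with the event switched off. The interview records $O=(A,\{Z_t:t\le A\})$. A spell that began $t$ units before the survey is still in progress with probability $S_t$, so the law $P$ of $O$ is given by

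$$Pf=\frac1\mu E\int_0^\infty f_tS_t\,dt,\qquad \mu=E\int_0^\infty S_t\,dt.\tag{1.1}$$

Here $E$ is expectation under $H$, and $f_t$ is a function of $t$ and the history up to $t$.

We study the two standard regression models. The accelerated lifetime model is

$$S_t=S_0(U_t),\qquad U_t=\int_0^tr_s\,ds,\qquad r_t=e^{-\theta'Z_t},\tag{1.2}$$

where $S_0$ is an unknown survival function with density $g$ and hazard $\lambda_0$. The proportional hazards model is

$$\lambda_t=\lambda_0(t)r_t,\qquad r_t=e^{\theta'Z_t}.\tag{1.3}$$

For cohorts with follow-up, model (1.2) was treated by Robins and Tsiatis (1992), Lin and Ying (1995) and Zeng and Lin (2007). For current durations with fixed covariates, $A$ again follows an accelerated lifetime model with the same $\theta$ (Yamaguchi, 2003; Keiding et al., 2011). Klaassen, Mokveld and van Es (2003) studied efficient estimation in that setting. Roy, Fine and Kosorok (2019) showed that the naive conditional analysis is efficient when the covariate distribution is unspecified. They restrict attention to constant covariates, omit treated women from their data analysis, and leave the proportional hazards model open. That model is not preserved by the sampling (van Es, Klaassen and Oudshoorn, 2000). McLain et al. (2014) fitted a grouped version of it with fixed covariates, and McLain et al. (2021) handled fertility treatment as a semicompeting risk. Likelihoods for stock samples given a time-varying regressor path go back at least to Heckman and Singer (1984). We know of no semiparametric efficiency theory for current durations with time-dependent covariates.

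The difficulty is that conditioning no longer removes the covariate law. Given the whole path, $A$ has density $S_t/\int_0^\infty S_s\,ds$, which involves covariate values after the interview. Given the recorded past $\mathcal F_t$, its hazard is $S_t/E(\int_t^\infty S_s\,ds\mid\mathcal F_t)$, which involves $H$. The naive analysis can then fit the data exactly and still converge to the wrong value.

Our main result is that neither follow-up nor a model for the covariates is needed. Under the regularity conditions stated below, $\theta$ can be estimated efficiently at the root-$n$ rate from current durations whenever it is identifiable from complete follow-up. In model (1.2) this holds for every bounded càdlàg covariate process. In model (1.3) it holds when $r$ has bounded drift, and it can fail otherwise. We also show that the invariance of the accelerated lifetime model is restored by weighting each subject by $r_A$.

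Several tools are borrowed. Identity (2.2) is a rate conservation law (Miyazawa, 1994). The operators in Theorem 2.1 extend the $R$ and $L$ operators of Ritov and Wellner (1988) and Efron and Johnstone (1990). The Riccati equation and the completion of squares are known from optimal liquidation (Ankirchner, Jeanblanc and Kruse, 2014; Bank and Voß, 2018). Our estimating functions adapt Gehan-type rank statistics (Fygenson and Ritov, 1994) and density-weighted derivatives (Powell, Stock and Stoker, 1989). Combining many moments with regularized weights follows Chamberlain (1987) and Carrasco and Florens (2000).

Section 2 derives the efficient scores and the estimators. Section 3 gives two exact calculations, and Section 4 discusses the limits of the results.

## 2 Efficient Scores and Estimation

Throughout, $Z$ has càdlàg paths in a compact set $\mathcal Z\subset\mathbb R^p$, and $(\mathcal F_t)$ is the usual augmentation of its filtration. A *process* is progressively measurable, and processes that agree $dt\,dH$-almost everywhere are identified. Through $f\mapsto f_A$, processes are the same objects as functions of $O$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$. A dot denotes a time derivative, except in the score $\dot\ell$. The true parameter $\theta_0$ is interior to a compact set $\Theta$, and $C$ denotes a generic constant.

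Let $\xi$ be bounded with $E\xi=0$. The submodel $(1+\eta\xi)\,dH$ has score $E(\xi\mid\mathcal F_t)$, up to an additive constant. Thus the tangent space for $H$, with constants adjoined, is

$$\mathcal M=\text{the closure in }L_2(P)\text{ of the bounded martingales}.$$

For the baseline we use the submodels $\lambda_0(1+\eta\gamma)$, with $\gamma$ bounded and compactly supported. Let $\mathcal N$ be the closed span of $\mathcal M$ and their scores. If $\dot\ell$ is the ordinary score for $\theta$, the efficient score $\tilde\ell$ is its projection on $\mathcal N^\perp$, and the efficient information is $I=P\tilde\ell\tilde\ell'$ (Bickel et al., 1993).

We also need a countable family $\mathcal W$ of weight processes,

$$W_t=\xi\,(1-|t-s-\eta|/\eta)_+ .$$

Here $s$ and $\eta$ are positive rationals, and $\xi$ is the indicator of an event $\{Z_{s_1}\le z_1,\dots,Z_{s_k}\le z_k\}$ with $k\ge0$, rational $s_i\le s$ and rational vectors $z_i$. List $\mathcal W$ as $W_1,W_2,\dots$, inserting zeros if necessary, so that $W_j$ vanishes outside $[1/j,j]$ and has Lipschitz constant at most $j$.

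### 2.1 Inference for a General Hazard

We first remove the covariate law, without using a regression model. Assume that there are nonrandom continuous functions with

$$0<\underline S(t)\le S_t\le\bar S(t),\qquad\int_0^\infty\bar S<\infty.\tag{2.1}$$

Both regression models satisfy (2.1) under the assumptions made later. For a process $X$ with absolutely continuous paths, $(\dot X-\lambda X)S$ is the derivative of $XS$. If the paths are uniformly Lipschitz and vanish at zero and beyond a fixed time, then (1.1) gives

$$P\dot X=P(\lambda X).\tag{2.2}$$

**Theorem 2.1.** *Assume (2.1).*

*(a) The law $P$ determines $\lambda$ up to null sets.*

*(b) The space $\mathcal M^\perp$ consists of the $\psi\in L_2(P)$ with $\int_0^\infty\psi_tS_t\,dt=0$ almost surely. Equivalently, $\psi=\dot X-\lambda X$ with $X_0=0$ and $X_tS_t\to0$.*

*(c) There is a positive process $K$ with*

$$dK_t=K_t^2S_t\,dt+d(\text{local martingale}),\qquad K_t\to\infty,\tag{2.3}$$

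*that has the following property. Put $\kappa=KS$ and*

$$(Rf)_t=f_t-E\Big(\int_t^\infty f_s\kappa_se^{-\int_t^s\kappa}\,ds\,\Big|\,\mathcal F_t\Big),\qquad (L\alpha)_t=\alpha_t-K_t\int_0^te^{-\int_s^t\kappa}\alpha_sS_s\,ds.$$

*Then $L$ is an isometry of $L_2(P)$ onto $\mathcal M^\perp$, with adjoint $R$. Hence the projection of $f$ on $\mathcal M^\perp$ is $LRf$, and its norm is $\|Rf\|$.*

*Proof.* (a) We have $P\lambda=1/\mu<\infty$. By (2.2), $P$ determines $P(\lambda W)$ for every $W\in\mathcal W$. Now apply Lemma 2.1(i) below.

(b) For bounded $\xi$ and $M_t=E(\xi\mid\mathcal F_t)$, we have $\mu\langle\psi,M\rangle=E(\xi\int_0^\infty\psi S)$. This proves the first description. For the second, take $X_t=S_t^{-1}\int_0^t\psi S$.

(c) We first construct $K$. Put

$$\underline K_t=1\Big/\int_t^\infty\bar S,\qquad \bar K_t=1\Big/\int_t^\infty\underline S,\qquad\beta=2\bar K\bar S,\qquad\Gamma_t=\int_0^t\beta .$$

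For processes $\underline K\le k\le\bar K$, define

$$(\mathcal T_Sk)_t=E\Big(\int_t^\infty e^{\Gamma_t-\Gamma_s}(\beta_sk_s-S_sk_s^2)\,ds\,\Big|\,\mathcal F_t\Big).$$

This map is increasing in $k$ and decreasing in $S$. The derivatives of $\underline K$ and $\bar K$ are $\bar S\underline K^2$ and $\underline S\bar K^2$. In particular $\bar K_t\le\bar K_0e^{\Gamma_t/2}$, so $\Gamma_t\to\infty$ and $e^{-\Gamma_t}\bar K_t\to0$. Integration by parts now gives $\mathcal T_{\bar S}\underline K=\underline K$ and $\mathcal T_{\underline S}\bar K=\bar K$. Hence $\mathcal T_S$ preserves the bounds $\underline K\le k\le\bar K$.

Let $S^\tau$ equal $S$ on $[0,\tau]$ and $\bar S$ afterwards. The iterates of $\mathcal T_{S^\tau}$ started at $\underline K$ increase to a fixed point $K^\tau$, which equals $\underline K$ on $[\tau,\infty)$. As $\tau\to\infty$, $K^\tau$ increases to a fixed point $K$ of $\mathcal T_S$, by dominated convergence. The fixed point equation says that $e^{-\Gamma}K+\int_0^\cdot e^{-\Gamma}(\beta K-SK^2)$ is a martingale, which gives (2.3). In the same way $K^\tau$ satisfies the differential equation in (2.3) on $[0,\tau]$.

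Suppose $E\int_0^\tau\psi^2S<\infty$, and let $Y_t=\int_0^t\psi S$. The product rule for $KY^2$ gives

$$E\int_0^\tau(\psi+KY)^2S\,dt=E\int_0^\tau\psi^2S\,dt+E(K_\tau Y_\tau^2).\tag{2.4}$$

The local martingale term has mean zero, because $K$ is bounded on $[0,\tau]$ and $\sup_{t\le\tau}Y_t^2\le C\int_0^\tau\psi^2S$. The same identity holds with $K^\tau$ in place of $K$.

Take $\alpha\in L_2(P)$ and $\psi=L\alpha$. Then $Y_t=\int_0^te^{-\int_s^t\kappa}\alpha_sS_s\,ds$ and $\psi+KY=\alpha$, so $L$ is injective. By (2.4), $\|L\alpha\|\le\|\alpha\|$ and $EY_\tau^2\le\mu\|\alpha\|^2/\underline K_\tau\to0$. Thus $L\alpha\in\mathcal M^\perp$.

Conversely, take $\psi\in\mathcal M^\perp$. Then $Y_\tau=-\int_\tau^\infty\psi S$, and the Cauchy–Schwarz inequality gives $\underline K_\tau Y_\tau^2\le\int_\tau^\infty\psi^2S$. Apply (2.4) with $K^\tau$ and use Fatou's lemma. This shows that $\alpha=\psi+KY$ satisfies $\|\alpha\|\le\|\psi\|$. Solving $\dot Y=\alpha S-\kappa Y$ shows that $L\alpha=\psi$. So $L$ is an isometry onto $\mathcal M^\perp$.

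Finally, Fubini's theorem gives $\langle f,L\alpha\rangle=\langle Rf,\alpha\rangle$. It applies because $\alpha\mapsto\alpha-L\alpha$ is bounded and preserves positivity. ∎

With fixed covariates, $K_t=1/\int_t^\infty S$. Then $\kappa$ is the conditional hazard of $A$, and $R$ is the operator used by Roy, Fine and Kosorok (2019). In general, $Y$ behaves like a trading position that must be closed without knowledge of the future, which explains the appearance of (2.3).

We now give the approximation lemma used above and in the sequel.

**Lemma 2.1.** *(i) If a process $f$ is $dt\,dH$-integrable over compact subsets of $(0,\infty)$ and $E\int fW\,dt=0$ for all $W\in\mathcal W$, then $f=0$.*

*(ii) Let $X$ have absolutely continuous paths that vanish outside a fixed compact subset of $(0,\infty)$, with $E\int\dot X^2<\infty$. Then there are $X^k$ in the span of $\mathcal W$, supported in a common compact subset of $(0,\infty)$, with $E\int(\dot X^k-\dot X)^2\to0$.*

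*Proof.* For rational $0<s<s'$, sums of tent functions converge boundedly to $1_{(s,s')}$. By a monotone class argument, $E(\xi\int_s^{s'}f)=0$ for every bounded $\xi$ determined by the path up to $s$. This gives (i).

For (ii), consider $\sum_iX_{i\eta}(1-|t-i\eta-\eta|/\eta)_+$. On each cell of the mesh, its derivative is the average of $\dot X$ over the preceding cell. This converges to $\dot X$ in $L_2(dt\,dH)$ as $\eta\to0$. Each of the finitely many nonzero coefficients $X_{i\eta}$ is an $L_2(H)$ limit of linear combinations of the admissible indicators. ∎

### 2.2 Inference for the Accelerated Lifetime Model

Let $\sigma$ be the inverse of $t\mapsto U_t$, and put $V=U_A$. For a process $f$, write $f[u]=f_{\sigma(u)}$. Each $\sigma(u)$ is a bounded stopping time, and this change of clock matches processes with processes for the filtration $\mathcal G_u=\mathcal F_{\sigma(u)}$. These objects are evaluated at $\theta_0$ unless stated otherwise. Our assumptions are:

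- **A1:** $g>0$ almost everywhere, $\mu_0=\int_0^\infty S_0<\infty$, and $\int_0^\infty u^2g(u)^2/S_0(u)\,du<\infty$.
- **A2:** There is no $a\ne0$ such that $a'Z[u]$ is nonrandom for almost all $u$.

The last integral in A1 is the usual Fisher information condition. The next theorem shows that A2 is necessary.

**Theorem 2.2.** *Assume model (1.2) and A1.*

*(a) Let $dQ\propto r_A\,dP$. Under $Q$, the observation $O$ has the law of an uncensored cohort observation from model (1.2), with the same $\theta_0$ and $H$ and with baseline density $S_0/\mu_0$.*

*(b) The ordinary score is $\dot\ell=\lambda_0(V)\int_0^VZ[u]\,du$, minus its mean. The efficient score and information are*

$$\tilde\ell=LR\{\dot\ell-b^*(V)\},\qquad I=P\big[R\{\dot\ell-b^*(V)\}\big]^{\otimes2},$$

*where $b_k^*$ minimizes $\|R\{\dot\ell_k-b(V)\}\|$ over $b(V)\in L_2(P)$. The minimum is attained.*

*(c) If A2 holds, then $I$ is positive definite. If A2 fails, then $\theta_0$ is not identifiable even from complete follow-up.*

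*Proof.* (a) Since $du=r_t\,dt$,

$$P(rf)=\frac1\mu E\int_0^\infty f[u]S_0(u)\,du.\tag{2.5}$$

Thus $Q$ is obtained by drawing $V$ from $S_0/\mu_0$, independently of $Z\sim H$, and setting $A=\sigma(V)$.

(b) Write $S_t^{1/2}=F(y_t(\theta))$, with $F(y)=S_0(e^y)^{1/2}$ and $y_t(\theta)=\log U_t(\theta)$. By A1, both $F$ and its derivative lie in $L_2(e^y\,dy)$. The first two $\theta$-derivatives of $y_t$ are uniformly bounded. Composition with $y(\theta)$ maps $L_2(e^y\,dy)$ into $L_2(dt\,dH)$, with norm bounded on $\Theta$. It is strongly continuous in $\theta$, as one checks on continuous functions with compact support. Approximating $F$ by smooth functions, we find that $\theta\mapsto S^{1/2}$ is continuously differentiable in $L_2(dt\,dH)$. The chain rule gives $\dot\ell$.

The baseline scores are $-\int_0^V\gamma\lambda_0$, up to constants. Because $\lambda_0>0$ almost everywhere, they and the constants are dense in the space $\mathcal B$ of square-integrable functions of $V$. By (a) and optional sampling, the $Q$-centered elements of $\mathcal B$ are $Q$-orthogonal to $\mathcal M$. The norms of $P$ and $Q$ are equivalent, so $\mathcal M+\mathcal B$ is closed and equals $\mathcal N$. The formulas now follow from Theorem 2.1(c).

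(c) By Theorem 2.1(b) and (2.5), $\mathcal N^\perp$ consists of the square-integrable processes $r\chi$ such that

$$\int_0^\infty\chi[u]S_0(u)\,du=0\ \text{ a.s.},\qquad E\chi[u]=0\ \text{ for almost all }u.\tag{2.6}$$

Suppose $a'Ia=0$, so that $a'\dot\ell$ is orthogonal to $\mathcal N^\perp$. Put

$$\Delta(u)=\int_0^ua'(Z[w]-EZ[w])\,dw,\qquad v(u)=E\Delta(u)^2 .$$

For smooth $\phi$ with compact support in $(0,\infty)$, the process $\chi[u]=S_0(u)^{-1}\frac{d}{du}(\phi\Delta)$ is bounded and satisfies (2.6). Since $a'\dot\ell-\lambda_0(V)\Delta(V)\in\mathcal B$,

$$0=\mu\langle a'\dot\ell,r\chi\rangle=\int_0^\infty\lambda_0\big(v\dot\phi+\tfrac12\dot v\phi\big)\,du .$$

So $\lambda_0v$ has distributional derivative $\lambda_0\dot v/2$. On any component of the open set $\{v>0\}$, this forces $\lambda_0=c\,v^{-1/2}$ almost everywhere, with $c>0$.

At the left endpoint $u_0\ge0$ of such a component, $\Delta(u_0)=0$ almost surely. Hence $v(u)^{1/2}\le C(u-u_0)$, and $\lambda_0$ is not integrable near $u_0$. This is impossible, because $S_0(0)=1$ and $S_0>0$. Therefore $v\equiv0$, and A2 gives $a=0$.

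If instead $a'Z[u]=c(u)$ is nonrandom, then $U_t(\theta_0+\eta a)=\Phi(U_t(\theta_0))$, where $\Phi(u)=\int_0^ue^{-\eta c}$ is bi-Lipschitz. The pair $(\theta_0+\eta a,\,S_0\circ\Phi^{-1})$ satisfies A1 and gives the same process $S$. ∎

With fixed covariates the efficient score reduces to $(Z-PZ)\{V\lambda_0(V)-1\}$. Up to sign convention, this is the backward recurrence time score of Roy, Fine and Kosorok (2019).

### 2.3 Inference for the Proportional Hazards Model

Let $\Lambda_0(t)=\int_0^t\lambda_0$. Our assumptions are:

- **B1:** $\lambda_0$ is positive and locally integrable on $[0,\infty)$, and $\int_0^\infty e^{-c\Lambda_0}<\infty$ for some $0<c<\min_{z\in\mathcal Z}e^{\theta_0'z}$. For $x\ge2$, the supremum and total variation of $\lambda_0$ on $[1/x,x]$ are at most $e^{Cx}$.
- **B2:** There is no $a\neq0$ such that $a'Z_t$ is nonrandom for almost all $t$.
- **B3:** At $\theta_0$, $|E(r_t-r_s\mid\mathcal F_s)|\le C(t-s)$ for all $s<t$.

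Assumption B1 allows Weibull, increasing Gompertz and positive piecewise constant baselines with finitely many pieces. Assumption B3 is the bounded drift condition. It holds for fixed covariates, uniformly Lipschitz paths, jump processes with bounded intensity, and Itô processes with bounded coefficients.

**Theorem 2.3.** *Assume model (1.3) and B1.*

*(a) The ordinary score is $\dot\ell=-\int_0^AZ_t\lambda_t\,dt$, minus its mean, and*

$$\mathcal N^\perp=\{\dot X-\lambda X\in\mathcal M^\perp:\ E(X_tr_tS_t)=0\text{ for almost all }t\},\tag{2.7}$$

*where $X_0=0$. With the infimum taken over bounded functions $\gamma$,*

$$a'Ia=\inf_\gamma\frac1\mu E\int_0^\infty\Big[E\Big(\int_t^\infty\{a'Z_s-\gamma(s)\}\lambda_se^{-\int_t^s\kappa}\,ds\,\Big|\,\mathcal F_t\Big)\Big]^2S_t\,dt.$$

*(b) If B2 holds, then $\theta_0$ is identified by $P$. If B3 also holds, then $I$ is positive definite. If B2 fails, then $\theta_0$ is not identifiable even from complete follow-up.*

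*(c) There is a bounded continuous covariate process satisfying B2 for which $I=0$.*

*Proof.* (a) The strict inequality for $c$ in B1 gives $\Lambda_0(A)\in L_2(P)$ and, by dominated convergence, differentiability in quadratic mean. The baseline scores are $-\int_0^A\gamma\lambda$, up to constants. For any bounded process $\gamma$ and any $\psi=\dot X-\lambda X\in\mathcal M^\perp$ with $X_0=0$, Fubini's theorem gives

$$\Big\langle-\int_0^\cdot\gamma\lambda,\ \psi\Big\rangle=P(\gamma\lambda X).\tag{2.8}$$

Taking $\gamma$ nonrandom proves (2.7).

Next, $R1=0$ because $1\in\mathcal M$, and so $\int^\infty\kappa=\infty$ almost surely. Fubini's theorem then shows that $R$ maps $-\int_0^\cdot(a'Z-\gamma)\lambda$ to the conditional expectation in the statement. The formula for $I$ follows from Theorem 2.1(c).

(b) Identification follows from Theorem 2.1(a). If B2 fails, a nonrandom factor $e^{\eta a'Z_t}$ can be absorbed into $\lambda_0$.

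Now assume B3. For a process $W$, put

$$m^W_\theta(t)=\mu^{-1}E(W_te^{\theta'Z_t}S_t),$$

where $S$ is the true survival process. We omit $W$ when $W=1$, and omit $\theta$ when $\theta=\theta_0$. Write

$$\mu\{m^W(t)-m^W(s)\}=E\{(W_tS_t-W_sS_s)r_t\}+E\{W_sS_s(r_t-r_s)\}.$$

If $W$ is bounded and Lipschitz, or is as in Lemma 2.1(ii), then B3 shows that $m^W$ is absolutely continuous, with

$$|\dot m^W(t)|\le C\big[E|\dot W_t|+\{1+\lambda_0(t)\}E|W_t|\big].\tag{2.9}$$

Hence, for $W\in\mathcal W$, the process $X=mW-m^W$ is Lipschitz and compactly supported, and $m^X=0$. By (2.7), $\dot X-\lambda X\in\mathcal N^\perp$. By (2.8),

$$\langle a'\dot\ell,\dot X-\lambda X\rangle=P\{\lambda\,mW\,a'(Z-m^Z/m)\}.$$

If $a'Ia=0$, this vanishes for all $W\in\mathcal W$. Lemma 2.1(i) then makes $a'Z$ nonrandom, so $a=0$.

(c) Take $p=1$, $\theta_0=1$ and $\lambda_0=1$. Let $H$ put equal mass on the zero path and on a continuous, nowhere differentiable path $z$ with values in $[1,2]$. For an element of (2.7), let $Y^0$ and $Y^1$ be the values of $XS$ on these two paths. Both are absolutely continuous, and $Y^0+e^zY^1=0$. If $Y^1$ were nonzero on an interval, $e^z$ would be absolutely continuous there. So $Y^0=Y^1=0$ and $\mathcal N^\perp=\{0\}$. ∎

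### 2.4 Estimation in Both Models

Let $O_1,\dots,O_n$ be independent with law $P$. The efficient scores depend on $H$ through conditional expectations given entire histories. We avoid estimating these by combining many pairwise estimating functions. Below, a superscript $(i)$ refers to subject $i$, and $r^{(i)}$ is that subject's value of $r$ at the interview, computed at $\theta$.

For model (1.2), compute $V$ and the change of clock at $\theta$, and set

$$k_{j\theta}(O_1,O_2)=r^{(1)}r^{(2)}1\{V_1<V_2\}\big(W_j^{(1)}[V_1]-W_j^{(2)}[V_1]\big).\tag{2.10}$$

This is observable, since $V_1<V_2$ places the required time before the second subject's interview.

For model (1.3), let $\omega$ be a symmetric, continuously differentiable density supported on $[-1,1]$. Put $h=n^{-3/10}$ and $\omega_h(t)=\omega(t/h)/h$, and set

$$k_{j\theta}(O_1,O_2)=r^{(2)}\frac{\partial}{\partial t}\Big[\omega_h(t-A_2)\big\{W_j^{(1)}(t)-W_j^{(2)}(A_2)\big\}\Big]_{t=A_1}.\tag{2.11}$$

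Choose $J=J_n\to\infty$ with $J=o(\log n)$. Let $\Psi_n(\theta)\in\mathbb R^J$ have entries

$$\Psi_{nj}(\theta)=\frac1{n(n-1)}\sum_{i\ne l}k_{j\theta}(O_i,O_l).$$

Put $\Theta_n=\Theta\cap n^{-1}\mathbb Z^p$ and $d=\lceil n^{3/4}\rceil/n$. The estimator is computed in three steps.

1. Let $\tilde\theta$ minimize $|\Psi_n(\theta)|$ over $\Theta_n$.
2. Let $\hat D$ have columns $\{\Psi_n(\tilde\theta)-\Psi_n(\tilde\theta+de_k)\}/d$, where $e_1,\dots,e_p$ are the unit vectors. Let $\hat\Sigma=n^{-1}\sum_i\hat\psi_i\hat\psi_i'$, where
$$\hat\psi_{ij}=\frac1{n-1}\sum_{l\ne i}\{k_{j\tilde\theta}(O_i,O_l)+k_{j\tilde\theta}(O_l,O_i)\}.$$
Put $\hat B=(\hat\Sigma+J^{-1}\mathrm{Id})^{-1}\hat D$.
3. Let $\hat\theta$ minimize $|\hat B'\Psi_n(\theta)|$ over $\theta\in\Theta_n$ with $|\theta-\tilde\theta|\le d$.

**Theorem 2.4.** *Assume either model (1.2) with A1 and A2, or model (1.3) with B1–B3. Then*

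$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nI^{-1}\tilde\ell(O_i)+o_P(1),\qquad\hat B'\hat D\xrightarrow{P}I.$$

*In particular, $\hat\theta$ is regular and semiparametrically efficient, with limit law $N(0,I^{-1})$.*

We write $\delta=\theta-\theta_0$, and $\mathbb P_n$ for the empirical measure. The symbol $C_n$ denotes a nonrandom bound of order $n^{o(1)}$, and $\epsilon_n$ denotes a term that is $O_P(n^{-c})$ for some $c>0$. Both are uniform in $j\le J$ and in the values of $\theta$ considered. Note that $e^{CJ}\le C_n$ and $C_n\epsilon_n=\epsilon_n$.

*Proof.* We use Lemma 2.2 below and its notation. Write $\psi_n=(\psi_{n1},\dots,\psi_{nJ})'$ and $\Psi=(\Psi_1,\dots,\Psi_J)'$.

*Step 1.* Since $I$ is positive definite and the $\psi_j$ span a dense subspace of $\mathcal N^\perp$, finitely many of the vectors $\langle\psi_j,\dot\ell\rangle$ span $\mathbb R^p$. By part (ii) of the lemma and compactness, there are $j_0$ and $c>0$ with

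$$\max_{j\le j_0}|\Psi_j(\theta)|\ge c|\delta|\quad\text{on }\Theta.$$

At the grid point nearest $\theta_0$, parts (i)–(iii) give $|\Psi_n|=O_P(C_nn^{-1/2})$. Applying (iii) at $\tilde\theta$ then gives $|\tilde\theta-\theta_0|=O_P(C_nn^{-1/2})$.

*Step 2.* Let $\ell_n$ have entries $\ell_{nk}=s_{\theta_0+de_k}/d$, so that $\ell_n\to\dot\ell$ in $L_2(P)$. Parts (ii) and (iii), Step 1 and the Lipschitz property of $s_\theta$ give $\hat D=P\psi_n\ell_n'+\epsilon_n$. Part (iv) gives $\hat\Sigma=P\psi_n\psi_n'+\epsilon_n$. The regularized inverses have norm at most $J$. Therefore

$$\hat B=B_n+\epsilon_n,\qquad B_n=(P\psi_n\psi_n'+J^{-1}\mathrm{Id})^{-1}P\psi_n\ell_n',$$

where $B_n$ is nonrandom with entries bounded by $C_n$.

We claim that $f_n=B_n'\psi_n$ converges to $\tilde\ell$ in $L_2(P)$. Column $k$ of $B_n$ minimizes $\|\ell_{nk}-\beta'\psi_n\|^2+|\beta|^2/J$. Comparing with fixed, finitely supported $\beta$ and using (i), we obtain

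$$\limsup_n\|\dot\ell_k-f_{nk}\|\le\|\dot\ell_k-\tilde\ell_k\|.$$

In particular $f_n$ is bounded. By (i) it is asymptotically orthogonal to a dense subset of $\mathcal N$, and hence to $\dot\ell_k-\tilde\ell_k\in\mathcal N$. Thus

$$\|\dot\ell_k-f_{nk}\|^2=\|\dot\ell_k-\tilde\ell_k\|^2+\|\tilde\ell_k-f_{nk}\|^2+o(1),$$

which proves the claim. It follows that $\hat B'\hat D=Pf_n\ell_n'+\epsilon_n\to I$.

*Step 3.* The function $f_n$ is nonrandom and centered, so $\mathbb P_n(f_n-\tilde\ell)=o_P(n^{-1/2})$. Uniformly over grid points with $|\delta|\le3n^{-1/4}$, parts (ii) and (iii) give

$$\hat B'\Psi_n(\theta)=\mathbb P_nf_n-\langle f_n,s_\theta\rangle+\epsilon_n(n^{-1/2}+|\delta|)=\mathbb P_n\tilde\ell-I\delta+o_P(n^{-1/2}+|\delta|).$$

With probability tending to one, the grid point nearest $\theta_0+I^{-1}\mathbb P_n\tilde\ell$ is admissible. There the left side is $o_P(n^{-1/2})$. The same is therefore true at $\hat\theta$, which gives the expansion. Regularity and efficiency follow from asymptotic linearity with the efficient influence function (van der Vaart, 1998, Lemma 25.23). ∎

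It remains to establish the properties of the estimating functions.

**Lemma 2.2.** *Under either set of assumptions in Theorem 2.4, there are centered functions $\psi_j,\psi_{nj}\in L_2(P)$, functions $\Psi_j$ on $\Theta$, and a map $\theta\mapsto s_\theta\in L_2(P)$ as follows. The map $s_\theta$ is Lipschitz near $\theta_0$, with $s_\theta=\delta'\dot\ell+o(|\delta|)$, and:*

*(i) The $\psi_j$ span a dense subspace of $\mathcal N^\perp$. For fixed $j$, $\psi_{nj}\to\psi_j$. Also $\|\psi_{nj}\|\le C_n$, and $\langle\psi_{nj},f\rangle=\epsilon_n$ for each $f$ in a dense subset of $\mathcal N$.*

*(ii) The $\Psi_j$ are continuous, their only common zero is $\theta_0$, and their gradients there are $-\langle\psi_j,\dot\ell\rangle$. For $|\delta|\le3n^{-1/4}$, $\Psi_j(\theta)=-\langle\psi_{nj},s_\theta\rangle+\epsilon_n|\delta|$.*

*(iii) On $\Theta_n$, $\Psi_{nj}(\theta)=\mathbb P_n\psi_{nj}+\Psi_j(\theta)+\epsilon_n(n^{-1/2}+|\delta|)$.*

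*(iv) If $\hat\Sigma$ is computed at $\theta\in\Theta_n$ with $|\delta|\le n^{-1/3}$, its entries are $\langle\psi_{nj},\psi_{nk}\rangle+\epsilon_n$.*

*Proof.* Write $P^2=P\otimes P$ and $\psi_{j\theta}(o)=Pk_{j\theta}(o,\cdot)+Pk_{j\theta}(\cdot,o)$. In each model we prove (i), (ii) and the bounds

$$|k_{j\theta}|\le C_nn^{3/5},\qquad Pk_{j\theta}^2(o,\cdot)+Pk_{j\theta}^2(\cdot,o)\le C_nn^{9/10},\tag{2.12}$$

$$|\psi_{j\theta}|\le C_n,\qquad\|\psi_{j\theta}-\psi_{nj}\|=\epsilon_n\qquad\text{for }|\delta|\le n^{-1/3},\tag{2.13}$$

$$P^2k_{j\theta}=\Psi_j(\theta)+\epsilon_n(n^{-1/2}+|\delta|).\tag{2.14}$$

We then deduce (iii) and (iv). Throughout, $W=W_j$.

***Accelerated lifetime model.*** Take $\psi_j=\psi_{nj}=\psi_{j\theta_0}$ and $\Psi_j(\theta)=P^2k_{j\theta}$. Let $P_\theta$ be the law with parameters $(\theta,S_0,H)$, and take $s_\theta=2\{(dP_\theta/dP)^{1/2}-1\}$. The proof of Theorem 2.2(b) gives the stated properties of $s_\theta$. The kernels are uniformly bounded, so (2.12) and (2.14) are immediate.

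*Density.* Put $G(u)=\int_u^\infty S_0$ and $W^\circ[u]=W[u]-EW[u]$. Formula (2.5) gives

$$\psi_j=\mu^{-1}r_A\,L_0(GW^\circ)(V),\qquad L_0\alpha(u)=\alpha(u)-\int_0^u\alpha S_0/G.$$

By the nonrandom case of Theorem 2.1(c), $L_0$ is an isometry of $L_2(S_0\,du)$ onto its mean-zero subspace. Its inverse is $\chi\mapsto\chi+G^{-1}\int_0^\cdot\chi S_0$. Applied path by path, both maps preserve adaptedness and the property of having expectation zero at almost every $u$.

Thus the processes satisfying (2.6) are exactly the $L_0\alpha$ with $\alpha\in L_2(S_0\,du\,dH)$ adapted and $E\alpha(u)=0$. If such an $\alpha$ is orthogonal to every $GW^\circ$, then Lemma 2.1(i) gives $\alpha=0$. This proves (i).

*Identification.* Use the clock of an arbitrary $\theta$. Let $\pi(u)=S[u]$ be the true survival process on this clock, and put $\bar\pi(u)=\int_u^\infty\pi$. Changing variables as in (2.5),

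$$\mu^2\Psi_j(\theta)=E\int_0^\infty W[u]\big\{\pi(u)\,E\bar\pi(u)-\bar\pi(u)\,E\pi(u)\big\}\,du.$$

At the true parameter $\pi=S_0$ is nonrandom, so this vanishes. The same computation under $P_\theta$ gives $P_\theta^2k_{j\theta}=0$ for every $\theta$.

Conversely, suppose $\Psi_j(\theta)=0$ for all $j$, and put $N(u)=E\{\bar\pi(u)\mid\mathcal G_u\}$. Lemma 2.1(i) gives $\pi/E\pi=N/E\bar\pi$. Now $N+\int_0^\cdot\pi$ is a martingale, and $\pi=-N\frac{d}{du}\log E\bar\pi$. By the product rule, $N/E\bar\pi$ is a local martingale. It equals $\pi/E\pi$, which is continuous, has finite variation and starts at one. So it is constant, and $\pi$ is nonrandom.

Since $S_0$ is strictly decreasing, $U_t(\theta)$ is then a nonrandom function of $U_t(\theta_0)$. On the clock of $\theta_0$, the derivative of this function is $e^{-\delta'Z[u]}$. By A2, $\delta=0$.

*Local expansion.* The function $\log U_t(\theta)$ is uniformly Lipschitz in $\theta$ and uniformly bi-Lipschitz in $\log t$. The weight $W_j$ is $j^2$-Lipschitz in $\log t$. The density of $\log V(\theta_0)$ is bounded, because $uS_0(u)\le\mu_0$. Hence the indicators in (2.10) at $\theta$ and $\theta_0$ differ with probability at most $C|\delta|$. When they agree, the kernels differ by at most $Cj^2|\delta|$. Therefore

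$$P^2(k_{j\theta}-k_{j\theta_0})^2\le Cj^4|\delta|.\tag{2.15}$$

This gives (2.13). Each $\Psi_j$ is continuous by dominated convergence, since ties among the $V_i(\theta)$ have probability zero.

Finally, $dP_\theta/dP=1+s_\theta+s_\theta^2/4$ with $\|s_\theta\|\le C|\delta|$. Expanding $P_\theta^2k_{j\theta}=0$ and using (2.15) yields

$$\Psi_j(\theta)=-\langle\psi_{j\theta},s_\theta\rangle+O(|\delta|^2)=-\langle\psi_j,s_\theta\rangle+O(j^2|\delta|^{3/2}).$$

This completes (ii).

***Proportional hazards model.*** Take $s_\theta=\delta'\dot\ell$ and

$$X_j=mW-m^W,\qquad X_{nj}=(\omega_h*m)W-\omega_h*m^W,$$

$$\psi_j=\dot X_j-\lambda X_j,\qquad\psi_{nj}=\dot X_{nj}-\lambda X_{nj},\qquad\Psi_j(\theta)=\int\lambda_0\,(m^Wm_\theta-m\,m^W_\theta).$$

For large $n$, only times in $[1/(2J),2J]$ are involved. There, by B1 and (2.9), the supremum and variation of $\lambda_0$ and the Lipschitz constants of $m$ and $m^W$ are at most $C_n$.

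It follows that $|\psi_{nj}|\le C_n$ and $|X_{nj}-X_j|\le C_nh$, and that $\psi_{nj}\to\psi_j$ for fixed $j$. Also $\psi_{nj}\in\mathcal M^\perp$ and $\psi_j\in\mathcal N^\perp$. By (2.8), the inner product of $\psi_{nj}$ with a fixed baseline score is $O(C_nh)$.

*Density.* Take $\psi=\dot X-\lambda X$ in (2.7). Multiplying $X$ by a nonrandom Lipschitz cutoff $\phi$ keeps the constraint $m^X=0$, and replaces $\psi$ by $\phi\psi+\dot\phi X$. Near zero, let $\phi$ rise linearly on $[\eta,2\eta]$. Since $X_t^2\le Ct\int_0^t\psi^2$ for small $t$, the term $\dot\phi X$ has squared norm at most $CE\int_0^{2\eta}\psi^2\to0$.

Near infinity, put $\nu(t)=e^{-c\Lambda_0(t)}/\int_t^\infty e^{-c\Lambda_0}$, so that $\int^\infty\nu=\infty$. For $s>t$ we have $S_s/S_t\le e^{-c\{\Lambda_0(s)-\Lambda_0(t)\}}$. Hence

$$\nu(t)|X_t|\le\Big|\int_t^\infty\psi S\Big|\Big/\int_t^\infty S.$$

The right side has norm at most $2\|\psi\|$, by the nonrandom case of Theorem 2.1(c) applied to each path. So the cutoff $\phi(t)=(1-\int_\tau^t\nu)_+$, for $t\ge\tau$, has negligible effect as $\tau\to\infty$.

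We may therefore assume that $X$ has compact support in $(0,\infty)$. The process $\widetilde W=X/m$ then satisfies $m^{\widetilde W}=0$, so $X=m\widetilde W-m^{\widetilde W}$. Approximate $\widetilde W$ by Lemma 2.1(ii). By (2.9), the corresponding linear combinations of the $\psi_j$ converge to $\psi$. This proves (i).

*Identification and local expansion.* We have two expressions,

$$\Psi_j(\theta)=P\{\lambda_0W(r\,m_\theta-m\,e^{\theta'Z})\}=-P(\lambda e^{\delta'Z}X_j).$$

By the first and Lemma 2.1(i), a common zero makes $e^{\delta'Z}$ nonrandom, so $\delta=0$ by B2. By the second and (2.8),

$$\Psi_j(\theta)=-\delta'\langle\dot\ell,\psi_j\rangle+O(|\delta|^2)=-\langle\psi_{nj},s_\theta\rangle+O(C_nh|\delta|+|\delta|^2).$$

This proves (ii).

*Kernel bounds.* The density of $A$ is at most $1/\mu$, and

$$|k_{j\theta}|+|k_{j\theta}-k_{j\theta_0}|/|\delta|\le C_nh^{-2}1\{|A_1-A_2|\le h\}.\tag{2.16}$$

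This gives (2.12), and also $|\psi_{j\theta}-\psi_{j\theta_0}|\le C_n|\delta|/h$.

Integrating (2.11) over $O_2$ gives $Pk_{j\theta_0}(O,\cdot)=\dot X_{nj}(A)$. To integrate over $O_1$, apply (2.2) to the bracket in (2.11). The bracket vanishes at $t=0$ because $h<1/J$. We get

$$Pk_{j\theta}(\cdot,O)=e^{\theta'Z_A}\int\omega_h(t-A)\lambda_0(t)\{m^W(t)-m(t)W_A\}\,dt.\tag{2.17}$$

At $\theta_0$, replacing $\lambda_0(t)$ by $\lambda_0(A)$ turns (2.17) into $-\lambda X_{nj}$. The error is bounded by $C_n$. Its $L_1(P)$ norm is at most $C_nh$, by the variation bound on $\lambda_0$. Thus $\|\psi_{j\theta_0}-\psi_{nj}\|\le C_nh^{1/2}$, and (2.13) follows.

Integrating (2.17) gives

$$P^2k_{j\theta}=\iint\omega_h(t-s)\lambda_0(t)\{m^W(t)m_\theta(s)-m(t)m^W_\theta(s)\}\,dt\,ds.$$

At $\theta_0$ the expression in braces is antisymmetric in $(s,t)$ and is at most $C_n|t-s|$ in absolute value. We may therefore replace $\lambda_0(t)$ by $\{\lambda_0(t)-\lambda_0(s)\}/2$, which gives

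$$|P^2k_{j\theta_0}|\le C_nh^2=C_nn^{-3/5}.$$

Moreover $m_\theta-m$ and $m_\theta^W-m^W$ are uniformly $O(|\delta|)$, while $\lambda_0m$ and $\lambda_0m^W$ have variation at most $C_n$. Removing the convolution gives $P^2k_{j\theta}-P^2k_{j\theta_0}=\Psi_j(\theta)+O(C_nh|\delta|)$. This proves (2.14).

***Parts (iii) and (iv).*** In the Hoeffding decomposition of $\Psi_{nj}(\theta_0)$, the degenerate term has root mean square at most $C_nn^{-11/20}$, by (2.12). With (2.13), this gives

$$\Psi_{nj}(\theta_0)-P^2k_{j\theta_0}=\mathbb P_n\psi_{nj}+\epsilon_nn^{-1/2}.$$

For the increments we use Bernstein's inequality for U-statistics (Hoeffding, 1963). If a kernel of order two is bounded by $M$ and has variance at most $\varsigma^2$, its U-statistic deviates from its mean by more than $x$ with probability at most

$$2\exp\{-\lfloor n/2\rfloor x^2/(2\varsigma^2+4Mx/3)\}.$$

Over polynomially many kernels, the deviations are therefore simultaneously $O_P\{\varsigma(\log n/n)^{1/2}+M\log n/n\}$.

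Apply this to $k_{j\theta}-k_{j\theta_0}$ for $j\le J$ and $\theta\in\Theta_n$. In the accelerated lifetime model, (2.15) gives the order $C_n\{(|\delta|/n)^{1/2}+n^{-1}\}$. In the proportional hazards model, (2.16) gives the order $C_nn^{-1/20}|\delta|$. Both are $\epsilon_n(n^{-1/2}+|\delta|)$. Together with (2.14), this proves (iii).

For (iv), apply the ordinary Bernstein inequality conditionally on $O_i$, using (2.12). A union bound gives $\hat\psi_{ij}=\psi_{j\theta}(O_i)+\epsilon_n$, uniformly in $i$, $j$ and the grid point $\theta$. By (2.13) and another union bound,

$$\mathbb P_n\psi_{j\theta}\psi_{k\theta}=P\psi_{j\theta}\psi_{k\theta}+\epsilon_n=\langle\psi_{nj},\psi_{nk}\rangle+\epsilon_n .\qquad∎$$

## 3 Examples

We give two exact calculations. Both use model (1.2) with $S_0(u)=e^{-u}$, which is also a proportional hazards model with coefficient $-\theta$.

**The naive analysis.** Let $Z$ switch from $0$ to $1$ at an exponential time with rate $\rho>0$, as when a treatment is started. Then $\mu=(1+\rho e^\theta)/(1+\rho)$. By (1.1), an untreated subject with duration $t$ has density $e^{-(1+\rho)t}/\mu$. A subject treated since time $s<t$ has density $\rho e^{-(1+\rho)s}e^{-e^{-\theta}(t-s)}/\mu$.

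These are exactly the densities of a completely followed cohort with switching rate $\rho e^\theta/\mu$, hazard $1/\mu$ before treatment and hazard $e^{-\theta}$ after it. Every estimator that is consistent for cohort data therefore converges to the $\theta^*$ given by

$$e^{\theta^*}=\frac{(1+\rho)e^\theta}{1+\rho e^\theta}.$$

With $\rho=1$, a true time ratio of $4$ is reported as $1.6$, and no true ratio is reported as more than $2$. Checking the fit of the cohort model cannot reveal the error, because that model holds exactly. Assumptions A1 and A2 are satisfied, so Theorem 2.4 applies.

**The information in the covariate dynamics.** Let $\theta_0=0$, and let $Z$ be a stationary process that flips between $-1$ and $1$ at rate $\rho/2$. Then $A$ is standard exponential and independent of $Z$, with $\kappa=1$ and $\dot\ell=\int_0^AZ_t\,dt$. Since $E(Z_{t+s}\mid\mathcal F_t)=e^{-\rho s}Z_t$, we have $R\dot\ell=-Z/(1+\rho)$. This is orthogonal to every function of $A$, so

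$$\tilde\ell=\frac{\int_0^AZ_t\,dt-Z_A}{1+\rho},\qquad I=\frac1{(1+\rho)^2}.$$

Suppose instead that the flip rate is known, and only the baseline and the law of $Z_0$ are unknown. The information is then

$$P\dot\ell^2-P\{P(\dot\ell\mid Z_0)\}^2=\frac2{1+\rho}-\frac1{(1+\rho)^2}=\frac{1+2\rho}{(1+\rho)^2}.$$

A completely followed cohort has information $1$. All three values agree for a fixed covariate, $\rho=0$. For $\rho>0$, knowing the dynamics multiplies the information by $1+2\rho$, which can be arbitrarily large.

## 4 Discussion

With fixed covariates, the nuisance scores for the covariate law are functions of the covariate, and conditioning removes them. With time-dependent covariates they are martingales, and (2.3) takes over the role of conditioning. Root-$n$ estimation survives in both regression models, but under different conditions. The accelerated lifetime model needs no regularity of the covariate dynamics. The proportional hazards model needs some, as Theorem 2.3(c) shows. We do not claim that B3 is the weakest such condition. In particular, it excludes covariates that jump at a fixed duration.

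The results assume stationary initiation and accurate recall of the covariate history. They do not cover forward recurrence times, or surveys that record only the current value of a changing covariate. The asymptotics are for a fixed data-generating law, and the estimator is designed to attain the bound under weak conditions. We have not studied its finite-sample behavior, which will depend on which weights are listed first.

The kernels (2.10) and (2.11) can also be formed with a few weights chosen from subject knowledge, such as a running average of past exposure. How much efficiency such choices retain is a natural next question.
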